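\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xs}{X_\star}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank Parareal can approximate any convergence curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Low-rank Parareal is a time-parallel method whose coarse solver is a dynamical low-rank approximation (DLRA). Its error bounds decrease only to a floor that contains the coarse modeling error, although in experiments it reaches the fine accuracy. In this work, the floor is shown to be unavoidable, even with long time slices and an arbitrarily large relative singular value gap. The examples are heat equations on sufficiently fine grids with oscillatory sources, solved with coarse rank one and an exact fine solver. For any step size and any number $N$ of slices, the errors at iterations $0,\dots,N-1$ can approximate any $N$ positive numbers. Moreover, for each small $\delta$ there is one problem, with a solution within $\delta$ of a unit rank-one matrix, on which an initial error of at most $\delta$ grows to at least $1/\delta$ and stays there until iteration $N$, for all $N\ge3$ and all large steps. Both results follow from the fact that rank-one DLRA of the heat equation can imitate any scalar autonomous ODE away from zero. Finally, for dissipative problems and large steps, the factor $2$ in front of the coarse modeling error is improved to $\sqrt2$, which is optimal for every coarse rank.
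\end{abstract}

\section{Introduction}

This work studies the limits of time parallelization by low-rank approximation for the initial value problem
\begin{equation}\label{eq:problem}
 \dot X(t)=F(X(t)),\qquad X(0)=X_0\in\R^{m\times m}.
\end{equation}
If $X(t)$ stays close to a matrix of small rank, one can save work by evolving only such a matrix. The dynamical low-rank approximation (DLRA) of Koch and Lubich~\cite{KL} does so by projecting $F$ onto the tangent spaces of a fixed-rank manifold. Robust integrators for the projected equation are available~\cite{LO,KLW}, and its behavior on parabolic problems is studied in~\cite{Conte,BEKU}. Its error is usually estimated by the size of the discarded part of $F$, called the modeling error. The role played by the curvature of the manifold and by gaps in the singular values is described in~\cite{KL,FL}.

The Parareal algorithm~\cite{LMT} combines a cheap sequential solver with accurate solves on $N$ time slices in parallel; see~\cite{GV,GH} for its classical analysis. Carrel, Gander and Vandereycken~\cite{CGV} proposed DLRA of a small rank $q$ as the cheap solver, and DLRA of a larger rank $r$ as the accurate one. For dissipative affine problems, long slices and well-separated singular values, they proved that the error of this \emph{low-rank Parareal} algorithm decreases rapidly to a floor. However, the floor contains the modeling error of rank $q$, which is the accuracy that the coarse solver already guarantees by itself. In their experiments, the error continues to fall to the accuracy of rank $r$. It is therefore natural to ask whether the floor can be removed under the same hypotheses. We show that it cannot.

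Limitations of Parareal are well understood when both solvers are affine. Southworth~\cite{South} gave necessary conditions and tight bounds for convergence, and Angel, G\"otschel and Ruprecht~\cite{AGR} bounded the norm of the iteration matrix from below under spatial coarsening. Gander, Ohlberger and Rave showed that the Dirichlet heat equation needs no coarse solver at all~\cite{GOR1}, and analyzed coarse solvers whose linear part is an operator of low rank~\cite{GOR2}. These results do not cover DLRA, which is nonlinear even for affine $F$. Our examples rest on this nonlinearity. They are in the spirit of the theorem of Greenbaum, Pt\'ak and Strako\v{s}~\cite{GPS} that GMRES can produce any nonincreasing convergence curve.

\section{Preliminaries and contributions}

\subsection{Dynamical low-rank approximation}

We write $\norm{\cdot}$ for the Frobenius norm, $\sigma_j$ for the $j$th singular value, $\M_j$ for the manifold of $m\times m$ matrices of rank $j$, and $\T_j$ for a best approximation of rank at most $j$. The orthogonal projections onto the tangent and normal spaces at $Y\in\M_j$ are $\Pj_Y$ and $\Pj_Y^\perp$. If $U$ and $V$ are orthonormal bases of the column and row spaces of $Y$, then $\Pj_Y^\perp Z=(I-UU^T)Z(I-VV^T)$.

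\begin{definition}[DLRA]
The DLRA of rank $j$ of~\eqref{eq:problem} is the equation $\dot Y=\Pj_YF(Y)$ on $\M_j$. Its flow is denoted by $\psi_j^h$, and the flow of~\eqref{eq:problem} by $\phi^h$.
\end{definition}

\begin{assumption}[DLRA assumptions]\label{ass}
The function $F$ is Lipschitz continuous, and there is $\ell<0$ such that $\langle X-Y,F(X)-F(Y)\rangle\le\ell\norm{X-Y}^2$ for all $X,Y$. For each rank $j$ in use, $\norm{\Pj_Y^\perp F(Y)}\le\varepsilon_j$ for all $Y\in\M_j$.
\end{assumption}

Under this assumption, and as long as the DLRA exists, one has the standard estimate~\cite{KLW}, \cite[Thm.~2.3]{CGV}
\begin{equation}\label{eq:dlra-error}
 \norm{\psi_j^h(Y)-\phi^h(X)}\le e^{\ell h}\norm{Y-X}+\varepsilon_j\frac{1-e^{\ell h}}{|\ell|}.
\end{equation}

\subsection{The low-rank Parareal algorithm}

Consider $N$ slices of length $h$ and let $X_n=X(nh)$. The superscript $k$ counts iterations.

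\begin{definition}[Low-rank Parareal~\cite{CGV}]\label{def:parareal}
Let $q<r$ and $\G=\psi_q^h\circ\T_q$. Starting from $Y_0^k=X_0$, the iterates for $0\le n<N$ and $k\ge0$ are
\begin{align}
 Y_{n+1}^0&=\G(Y_n^0)+\mathcal E_n,\label{eq:init}\\
 Y_{n+1}^{k+1}&=\psi_r^h\circ\T_r(Y_n^k)+\G(Y_n^{k+1})-\G(Y_n^k),\label{eq:iter}
\end{align}
where the $\mathcal E_n$ are small perturbations. The error is $E_n^k=X_n-Y_n^k$.
\end{definition}

As in~\cite{CGV}, the choice $r=m$ means that the fine solver is the exact flow $\phi^h$. Then $\varepsilon_r=0$, and $E_n^k=0$ for $k\ge n$. The $\mathcal E_n$ serve in~\cite{CGV} to raise the rank of the initial approximation and are not needed when $r=m$. To show that our heat equation examples are robust, we nevertheless allow more: at \emph{perturbation level} $\tau$, the $\mathcal E_n$ are arbitrary matrices of norm at most $\tau$, and such a matrix may also be added in every update~\eqref{eq:iter}. This includes inexact integration of both flows.

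\begin{theorem}[Linear bound, {\cite[Thm.~3.3]{CGV}}]\label{thm:CGV}
Let $F$ be affine and satisfy Assumption~\ref{ass}. Let $C_q$ and $C_{r,q}$ be Lipschitz constants of $\T_q$ and $\T_r-\T_q$ on a set containing all $X_n$ and $Y_n^k$. Put $\alpha=e^{\ell h}C_{r,q}$, $\beta=e^{\ell h}C_q$ and $\Delta_j=\max_n\norm{X_n-\T_j(X_n)}$. If $\alpha+\beta<1$, then
\begin{equation}\label{eq:CGV}
 \max_n\norm{E_n^k}\le\Big(\frac{\alpha}{1-\beta}\Big)^k\max_n\norm{E_n^0}+\frac{\kappa}{1-\alpha-\beta},
 \qquad \kappa=e^{\ell h}\Delta_r+(2\varepsilon_q+\varepsilon_r)\frac{1-e^{\ell h}}{|\ell|}.
\end{equation}
\end{theorem}

We call the last term the \emph{floor}. The superlinear bound in~\cite{CGV} has the same floor. The Lipschitz constants are governed by the relative gap: wherever $\sigma_q>\sigma_{q+1}$, the map $\T_q$ is smooth and its derivative has norm at most
\begin{equation}\label{eq:gap}
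 (1-\sigma_{q+1}/\sigma_q)^{-1};
\end{equation}
see~\cite{FL} and~\cite[Thm.~3.8]{CGV}.

\subsection{Contributions}

In Section~\ref{sec:heat}, we consider the discrete heat equation on sufficiently fine grids, with $q=1$ and $r=m$. We first prove that a suitable source makes the amplitude of the DLRA follow any prescribed scalar ODE away from zero, while the exact steady state is arbitrarily close to rank one (Theorem~\ref{thm:scalar}). We deduce that the errors $\max_n\norm{E_n^k}$, $0\le k<N$, can approximate any positive sequence (Theorem~\ref{thm:curve}). We then construct one problem on which the iteration destroys an accurate initial approximation, for all $N\ge3$ and all $h$ with $e^{\ell h}\le1/2$ (Theorem~\ref{thm:stagnation}). In both cases $\sigma_2/\sigma_1$ is as small as we like, for the solution and for the iterates. The sources depend on the grid and are symmetric, indefinite and highly oscillatory.

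In Section~\ref{sec:floor}, we determine the worst-case contribution of $\varepsilon_q$ to the floor for large $h$. The term $2\varepsilon_q$ can be replaced by $\sqrt2\,\varepsilon_q$, also for nonlinear $F$ and without any gap (Theorem~\ref{thm:upper}). For every $q$, a family of Lyapunov equations with $\alpha+\beta\to0$ attains this constant in the limit $h\to\infty$, at all iterations $1\le k<N$ (Theorem~\ref{thm:sharp}).

\section{Lower bounds for the heat equation}\label{sec:heat}

Centered differences for the heat equation on $[-1,1]^2$ with zero Dirichlet conditions give
\begin{equation}\label{eq:heat}
 \dot X=-AX-XA+C,\qquad A=\tfrac14(m+1)^2\operatorname{tridiag}(-1,2,-1).
\end{equation}
This is the operator of the first experiment in~\cite{CGV}. The eigenvalues of $A$ are
\[
 a_i=(m+1)^2\sin^2\frac{i\pi}{2(m+1)},\qquad i^2\le a_i\le\frac{\pi^2}4i^2,\qquad 1\le i\le m.
\]
Since $AY+YA$ is tangent at $Y$, Assumption~\ref{ass} holds with $\ell=-2a_1$ and $\varepsilon_q=\norm C$. The algorithm is invariant under orthogonal similarity, so we work in the eigenbasis, where $A=\diag(a_i)$. The lowest mode is $W=e_1e_1^T$. The steady state and the exact flow are
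\begin{equation}\label{eq:exact}
 (\Xs)_{ij}=\frac{C_{ij}}{a_i+a_j},\qquad \phi^h(Y)=\Xs+e^{-hA}(Y-\Xs)e^{-hA}.
\end{equation}

\subsection{Analysis of the coarse solver}

We write $Y\in\M_1$ as $Y=suv^T$, with unit vectors $u,v$ and an \emph{amplitude} $s\ne0$ of either sign. Its deviation from the lowest mode is measured by
\[
 \theta^2=s^2\sum_{i\ge2}(u_i^2+v_i^2).
\]
If $u_1,v_1>0$, then $1-u_1v_1\le(1-u_1^2)+(1-v_1^2)$, and hence
\begin{equation}\label{eq:line}
 \norm{Y-sW}\le2\theta.
\end{equation}
Conversely, let $Y$ be any matrix with $\norm{Y-\bar sW}\le\eta\le1/100$, where $|\bar s|\ge1/2$. Then $\T_1(Y)$ is unique and lies within $2\eta$ of $\bar sW$. Comparing the norms, the $(1,1)$ entries, and the remaining rows and columns, we find
\begin{equation}\label{eq:trunc}
 \T_1(Y)=suv^T\quad\text{with}\quad u_1,v_1>0,\quad|s-\bar s|\le2\eta,\quad\theta\le3\eta.
\end{equation}

Our source will excite three frequency scales. The highest mode creates a strong damping that depends on $s$. Several intermediate modes relax under this damping, and each of them adds a rational function of $s$ to $\dot s$. The following lemma shows that such functions can approximate anything, even though their coefficients are constrained to be squares.

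\begin{lemma}[Rational approximation]\label{lem:rational}
Let $S\subset\R\setminus\{0\}$ be compact, let $f_0\colon S\to\R$ be continuous, and let $\omega>0$. There is an integer $J$ such that, for every sufficiently small $\varrho>0$, one can find $\xi_j\in\R$ and $\mu_j\in[-2\varrho,2\varrho]$ for which
\[
 V(s)=\sum_{j=1}^J\frac{\xi_j^2}{D_j(s)},\qquad D_j(s)=1-\frac{\mu_j}s+\frac{\varrho^2}{s^2},
\]
satisfies $|V'-f_0|\le\omega$ on $S$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem in the variable $x=1/s$, there is a polynomial $P(x)=\sum_{l=1}^{J-1}c_lx^l$ with $|\frac d{ds}P(1/s)-f_0(s)|\le\omega/2$ on $S$. Let $U_l$ be the Chebyshev polynomials of the second kind, and put $t_j=\cos\frac{j\pi}{J+1}$ and $w_j=\frac2{J+1}(1-t_j^2)$. We have $|U_l(t_j)|\le l+1$, and orthogonality of the discrete sine transform gives
\[
 \sum_{j=1}^Jw_jU_l(t_j)U_{l'}(t_j)=\delta_{ll'},\qquad0\le l,l'<J.
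\]
With $B=\sum_l(l+1)|c_l|$ and $\varrho\le1$, define
\[
 \mu_j=2\varrho t_j,\qquad
 \xi_j^2=w_j\Big(B\varrho^{1-J}+\sum_{l=1}^{J-1}c_l\varrho^{-l}U_l(t_j)\Big)\ge0.
\]
Then $\sum_j\xi_j^2=B\varrho^{1-J}$. The generating function $1/D_j(s)=\sum_{l\ge0}U_l(t_j)(\varrho x)^l$ yields
\[
 V(s)=B\varrho^{1-J}+P(x)+\sum_{l\ge J}\hat c_lx^l,\qquad|\hat c_l|\le B(l+1)\varrho^{l+1-J}.
\]
Since $x$ is bounded, the last series and its derivative are $O(\varrho)$ uniformly on $S$.
\end{proof}

We can now prove the result on which this section is based. Eliminating fast variables is the classical idea of singular perturbation theory~\cite{Tikh}. Here the dimension grows with the stiffness, so we give direct estimates.

\begin{theorem}[Arbitrary scalar dynamics]\label{thm:scalar}
Let $R\ge1$, $S=\{s:1/2\le|s|\le R\}$, let $f\colon S\to\R$ be continuous, and let $T,\omega>0$. For every sufficiently large $m$, there is a symmetric source $C$ with $\norm{\Xs-W}\le\omega$ and the following property. Let $Y=suv^T$ solve the rank-one DLRA of~\eqref{eq:heat} on $[0,T']$, where $T'\le T$. Suppose that $s(t)\in S$ throughout, that $u_1(0),v_1(0)>0$, and that $\theta(0)\le1/8$. Then $u_1,v_1$ remain positive and
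\begin{gather}
 \theta(t)\le\theta(0)+\omega\quad(0\le t\le T'),\qquad\theta(t)\le\omega\quad(\omega\le t\le T'),\label{eq:theta}\\
 \int_0^{T'}|\dot s-f(s)|\,dt\le4\theta(0)^2+\omega.\label{eq:defect}
\end{gather}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rational} to $f_0(s)=f(s)-\frac{\pi^2}2(1-s)$ with tolerance $\omega/2$. Fix an admissible $\varrho\le\min\{1/8,\omega/(2\sqrt J)\}$, together with its $\xi_j$ and $\mu_j$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform over the solutions in the statement. We write $|\cdot|_1$ for the norm of $L^1(0,T')$. Differential inequalities are meant almost everywhere.

\emph{Step 1: the source.} Put $i_j=\lfloor m^{1/4}\rfloor+j$, $K=a_{i_0}$ and $L=a_m$. Then $K\to\infty$, the ratio $L/K^4$ is bounded above and away from zero, and $1\le a_{i_j}/K\to1$ for $1\le j\le J$. Let $C_{11}=2a_1$ and, for $i\ge2$, let $C_{i1}=C_{1i}=b_i$ and $C_{ii}=c_i$, where
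\[
 b_{i_j}=\sqrt K\,\xi_j,\qquad c_{i_j}=K\mu_j\quad(1\le j\le J),\qquad b_m=\varrho\sqrt{KL}.
\]
All other entries vanish. By~\eqref{eq:exact}, $\norm{\Xs-W}\le\sqrt J\varrho+o(1)\le\omega$ for large $m$.

Set $p=su$, $\tilde p=sv$, $\nu=v^TAv$ and $\tilde\nu=u^TAu$. A tilde always indicates the exchange of $u$ and $v$, and every estimate below also holds after this exchange. Since $u^T\dot u=v^T\dot v=0$, the DLRA gives $\dot p=F(Y)v$ and $\dot s=u^TF(Y)v$. Thus $\dot p=-(A+\nu)p+Cv$, and
\begin{align}
 \dot p_i&=-(a_i+\nu)p_i+b_iv_1+c_i\tilde p_i/s\qquad(i\ge2),\label{eq:p}\\
 \dot s&=2a_1u_1v_1-a_1(u_1^2+v_1^2)s+\frac1s\sum_{i\ge2}Q_i,\label{eq:s}
\end{align}
where
\[
 Q_i=p_i(b_iv_1-a_ip_i)+\tilde p_i(b_iu_1-a_i\tilde p_i)+c_ip_i\tilde p_i/s.
\]

\emph{Step 2: a priori bounds.} Let $\theta_i=(p_i^2+\tilde p_i^2)^{1/2}$, so that $\theta^2=\sum_{i\ge2}\theta_i^2$. Because $|c_i/s|\le a_i/2$, equation~\eqref{eq:p} implies $\dot\theta_i\le-(a_i/2+\min\{\nu,\tilde\nu\})\theta_i+\sqrt2|b_i|$. Therefore
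\begin{equation}\label{eq:apriori}
 \theta_i(t)\le\theta_i(0)\exp\Big(-\frac{a_it}2-\int_0^t\min\{\nu,\tilde\nu\}\Big)+\frac{3|b_i|}{a_i}.
\end{equation}
Since $\sum_ib_i^2/a_i^2=o(1)$, we get $\theta(t)\le\theta(0)+o(1)\le1/4$. This proves the first part of~\eqref{eq:theta}. It also gives $u_1^2,v_1^2\ge3/4$, so $u_1$ and $v_1$ stay positive.

To keep track of the initial layer, define $g_i=\sqrt{a_i}\,\theta_i(0)e^{-a_it/2}$ and $g=\sum_{i\ge2}g_i^2$. Then
\begin{equation}\label{eq:layer}
 \sqrt{a_i}\,\theta_i\le g_i+3|b_i|/\sqrt{a_i},\qquad|g_i^2|_1\le\theta_i(0)^2.
\end{equation}
As $\sum_ib_i^2/a_i=O(K)$, both $\sum_ia_i\theta_i^2$ and $\sum_i|b_i|\theta_i$ are $O(K+g)$. The same follows for $\nu$, $\dot s$ and $\dot p_1$, and hence for $\dot u_1$ and $\dot v_1$. In particular,
\begin{equation}\label{eq:rough}
 |\nu|_1+|\dot v_1|_1=O(K).
\end{equation}
We will use twice the elementary implication
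\begin{equation}\label{eq:elementary}
 0\le x\le y+B\quad\Longrightarrow\quad x^2\le y^2+2Bx,
\end{equation}
which follows from $x^2\le xy+Bx\le(x^2+y^2)/2+Bx$.

\emph{Step 3: the highest mode.} Put $w=\sqrt L\,p_m$ and $d=w-\varrho\sqrt Kv_1$. By~\eqref{eq:p},
\[
 \dot d=-Ld-\nu w-\varrho\sqrt K\,\dot v_1.
\]
Since $|w|\le\sqrt L$, variation of constants and~\eqref{eq:rough} give
\[
 |d|_1\le L^{-1}\big(|d(0)|+|\nu w|_1+\sqrt K|\dot v_1|_1\big)=O(K/\sqrt L)=O(1/K).
\]
Moreover, $|d|\le g_m+\sqrt K$ by~\eqref{eq:layer}, so~\eqref{eq:elementary} yields $|d^2|_1\le\theta_m(0)^2+o(1)$. From $Q_m=-wd-\tilde w\tilde d$ and $|wd|\le d^2+\sqrt K|d|$, we obtain
\begin{equation}\label{eq:Qm}
 |Q_m|_1\le2\theta_m(0)^2+o(1).
\end{equation}
By~\eqref{eq:layer}, $\sum_{2\le i<m}(|Q_i|+a_i\theta_i^2)=O(1+g)$. Hence $|\dot s|_1=O(1)$ and $\tilde\nu=w^2/s^2+O(1+g)$. Since $w^2-\varrho^2Kv_1^2=d^2+2\varrho\sqrt Kv_1d$, it follows that
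\begin{equation}\label{eq:damping}
 \big|\tilde\nu-K\varrho^2v_1^2/s^2\big|_1+\big|\nu-K\varrho^2u_1^2/s^2\big|_1=O(1).
\end{equation}
Thus $\int_0^t\min\{\nu,\tilde\nu\}\ge cKt-O(1)$ with $c=3\varrho^2/(4R^2)$, and~\eqref{eq:apriori} improves to $\theta(t)\le O(e^{-cKt})+o(1)$. This proves the second part of~\eqref{eq:theta}. Together with~\eqref{eq:damping}, it also shows that
\begin{equation}\label{eq:limits}
 |1-u_1|_1+|1-v_1|_1+|\nu/K-\varrho^2/s^2|_1=o(1).
\end{equation}

\emph{Step 4: the intermediate modes.} Fix $i=i_j$ with $1\le j\le J$, and drop the index $j$ from $\xi_j,\mu_j,D_j$. On $S$ we have $|\mu/s|\le1/2$ and $D\ge1/2$. Put $z(s)=\xi/D(s)$ and $\zeta=\sqrt Kp_i-z(s)$. Equation~\eqref{eq:p} becomes
\[
 \frac{\dot\zeta}K=-\frac{a_i+\nu}K\zeta+\frac\mu s\tilde\zeta+\mathcal R,\qquad
 \mathcal R=\Big(1+\frac{\varrho^2}{s^2}-\frac{a_i+\nu}K\Big)z(s)+\xi(v_1-1)-\frac{z'(s)\dot s}K.
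\]
Step 3 shows that $|\mathcal R|_1=o(1)$. The function $\Theta=(\zeta^2+\tilde\zeta^2)^{1/2}$ satisfies $\dot\Theta/K\le-\Theta/2+|\mathcal R|+|\tilde{\mathcal R}|$ and $\Theta(0)=O(\sqrt K)$, so $|\Theta|_1=o(1)$. Since $\Theta\le g_i+O(1)$ by~\eqref{eq:layer}, we get $|\Theta^2|_1\le\theta_i(0)^2+o(1)$ from~\eqref{eq:elementary}.

Now substitute $\sqrt Kp_i=z+\zeta$ and $\sqrt K\tilde p_i=z+\tilde\zeta$ into $Q_i$. The part that is quadratic in $(\zeta,\tilde\zeta)$ is bounded in modulus by $(a_i/K+1/4)\Theta^2\le2\Theta^2$. Hence
\[
 \big|Q_i-2z(\xi-z)-\mu z^2/s\big|\le2\Theta^2+O\big(\Theta+|1-u_1|+|1-v_1|+|a_i/K-1|\big).
\]
Because $\xi=zD$, we have the identity
\[
 2z(\xi-z)+\frac{\mu z^2}s=z^2\Big(\frac{2\varrho^2}{s^2}-\frac\mu s\Big)=s\,\frac d{ds}\frac{\xi^2}{D(s)}.
\]
We conclude that
\begin{equation}\label{eq:Qj}
 \Big|Q_{i_j}-s\,\frac d{ds}\frac{\xi_j^2}{D_j(s)}\Big|_1\le2\theta_{i_j}(0)^2+o(1).
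\end{equation}

\emph{Step 5: the amplitude.} For every remaining $i\ge2$ we have $b_i=c_i=0$, and therefore $|Q_i|=a_i\theta_i^2\le g_i^2$. Insert this bound,~\eqref{eq:Qm},~\eqref{eq:limits} and~\eqref{eq:Qj} into~\eqref{eq:s}. Using $|s|\ge1/2$ and $a_1\to\pi^2/4$, we obtain
\[
 \big|\dot s-\tfrac{\pi^2}2(1-s)-V'(s)\big|_1\le4\theta(0)^2+o(1).
\]
The left-hand side differs from that of~\eqref{eq:defect} by at most $T\omega/2$. This proves the theorem with $(1+T)\omega$ in place of $\omega$ in~\eqref{eq:defect}. Running the construction with $\omega/(1+T)$ gives the statement.
\end{proof}

Note that the exact equation does not feel $f$ at all. By~\eqref{eq:exact}, its solution from $sW$ stays within $2\omega$ of $(1+e^{\ell t}(s-1))W$ for all times.

\subsection{Prescribed convergence curves}

Near the line $\R W$, low-rank Parareal thus behaves like Parareal for a scalar linear equation, with a coarse model that we are free to choose. We choose it by solving the error recursion backwards.

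\begin{theorem}[Any convergence curve]\label{thm:curve}
Let $h>0$, $N\ge1$, $\gamma_0,\dots,\gamma_{N-1}>0$ and $\delta>0$. There is $\tau>0$ such that, for every sufficiently large $m$, there are symmetric matrices $C$ and $X_0$ with the following property. Low-rank Parareal for~\eqref{eq:heat}, with $q=1$, $r=m$ and perturbation level $\tau$, is well defined for $0\le k<N$ and satisfies
\[
 \Big|\max_{0\le n\le N}\norm{E_n^k}-\gamma_k\Big|\le\delta,\qquad0\le k<N.
\]
Moreover, $\sigma_2\le\delta\sigma_1$ holds for all these iterates and for $X(t)$, $t\ge0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the errors.} Let $\lambda=e^{-\pi^2h/2}$, which is the limit of $e^{\ell h}$ as $m\to\infty$, and let $\Lambda\ge2$. Set $d_n^k=0$ for $k\ge n$ and $d_N^k=\gamma_k$ for $k<N$. For $n=N-1,\dots,1$ and $k=n-1,\dots,0$, define
\[
 d_n^k=\frac{\Lambda d_n^{k+1}-d_{n+1}^{k+1}}{\Lambda-\lambda}.
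\]
Then
\begin{equation}\label{eq:d}
 d_{n+1}^{k+1}=\lambda d_n^k+\Lambda(d_n^{k+1}-d_n^k),\qquad0\le n<N,\quad k\ge0.
\end{equation}
By induction, $d_n^k=O(1/\Lambda)$ for $n<N$. We fix $\Lambda$ so large that $\max_n|d_n^k|=\gamma_k$ for every $k<N$.

\emph{Step 2: a scalar coarse solver.} Let $x_n=1+M\lambda^n$. For $0\le n<N$, prescribe
\[
 \Gamma(x_n+d)=x_{n+1}+d_{n+1}^0+\Lambda(d-d_n^0),\qquad|d|\le1+\max_k\gamma_k.
\]
For large $M$, these $N$ intervals are disjoint and lie in $(1,\infty)$. The same is true of their images, which appear in the same order, and $\Gamma(s)<s$ on each interval. Fix such an $M$. Extend $\Gamma$ linearly between the intervals and with slope one on the two remaining half-lines. Then convolve it with an even, nonnegative mollifier supported in $(-1,1)$. We obtain a smooth diffeomorphism of $\R$, again called $\Gamma$, with $\Gamma'>0$ and $\sup_s(\Gamma(s)-s)<0$. The prescribed values for $|d|\le\max_k\gamma_k$ are unchanged. By~\eqref{eq:d}, the numbers $s_n^k=x_n+d_n^k>1$ satisfy
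\begin{equation}\label{eq:scalar-parareal}
 s_0^k=x_0,\qquad s_{n+1}^0=\Gamma(s_n^0),\qquad s_{n+1}^{k+1}=1+\lambda(s_n^k-1)+\Gamma(s_n^{k+1})-\Gamma(s_n^k).
\end{equation}

\emph{Step 3: a scalar ODE.} We embed $\Gamma$ in a flow by the classical device of solving Abel's functional equation. Take a smooth, compactly supported $\chi\ge0$ that is positive on $[\Gamma(0),0]$. Writing $\Gamma_j$ for the $j$th iterate of $\Gamma$, let $H$ be a primitive of
\[
 H'(s)=\sum_{j\in\mathbb Z}\chi(\Gamma_j(s))\,\Gamma_j'(s).
\]
The sum is locally finite, and it is positive because every orbit meets $[\Gamma(0),0]$. Since $H'(\Gamma(s))\Gamma'(s)=H'(s)$, the difference $H(s)-H(\Gamma(s))$ is a positive constant. Scale $\chi$ so that this constant is $h$. Then $\Gamma$ is the time-$h$ flow of the smooth vector field $f=-1/H'$.

\emph{Step 4: the matrix iteration.} Apply Theorem~\ref{thm:scalar} to this $f$, with $T=h$, $R=1+\max s_n^k$ and a tolerance $\omega$ to be chosen. Take $X_0=\Xs+MW$, so that $X(t)=\Xs+Me^{\ell t}W$.

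Let $\bar s=s_n^k$ with $n<N$, and suppose that $\norm{Y-\bar sW}\le\eta$. On $[0,h]$, the solution of $\dot s=f(s)$ from $\bar s$ stays in $[\Gamma(\bar s),\bar s]\subset[1,R-1]$. By~\eqref{eq:trunc},~\eqref{eq:defect} and Gr\"onwall's lemma, the amplitude of the DLRA from $\T_1(Y)$ differs from this solution by $O(\eta+\omega)$ as long as it lies in $S$. For small $\eta+\omega$, it therefore cannot leave $S$, and the DLRA exists up to time $h$. With~\eqref{eq:line},~\eqref{eq:theta} and~\eqref{eq:exact}, we get
\[
 \norm{\G(Y)-\Gamma(\bar s)W}\le c(\eta+\omega),\qquad
 \norm{\phi^h(Y)-(1+\lambda(\bar s-1))W}\le\eta+2\omega+R|e^{\ell h}-\lambda|,
\]
where $c$ depends only on $f$, $R$ and $h$. Compare~\eqref{eq:init}--\eqref{eq:iter} with~\eqref{eq:scalar-parareal}. Induction over the finitely many pairs $(n,k)$ shows that
\[
 \norm{Y_n^k-s_n^kW}\le c'\big(\omega+\tau+|e^{\ell h}-\lambda|\big)
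\]
whenever the bracket is small enough, with $c'$ independent of $m$, $\omega$ and $\tau$. Taking first $\omega$ and $\tau$ small and then $m$ large makes $E_n^k$ arbitrarily close to $-d_n^kW$. It also makes the iterates and $X(t)$ arbitrarily close to multiples $sW$ with $s\ge1$. Both assertions follow.
\end{proof}

\subsection{Stagnation for all large steps}

The problem in Theorem~\ref{thm:curve} depends on $h$ and $N$, and its initial value may be large. One could still hope that a \emph{fixed} problem with a large gap is solved quickly once $h$ is large enough. To exclude this, we turn the coarse solver into a rounding map.

\begin{corollary}[Prescribed basins of attraction]\label{cor:rounding}
Let $0<\eta\le1/100$ and $\omega>0$. Consider finitely many compact intervals $I_j$ whose closed $3\eta$-neighborhoods $I_j'$ are disjoint and contained in $\{|s|\ge1/2\}$, and points $s_j\in I_j$. For every sufficiently large $m$, there is a symmetric source with $\norm{\Xs-W}\le\omega$ such that the following holds for $q=1$ and all $h\ge1/8$. If $\norm{Y-\bar sW}\le\eta$ for some $\bar s\in I_j$, then $\G(Y)$ exists and $\norm{\G(Y)-s_jW}\le\omega$.
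\end{corollary}

\begin{proof}
Choose $R\ge1$ with $I_j'\subset S$ for all $j$. Put $\omega'=\min\{\omega,\eta\}/5$, and choose $\Lambda$ with $2Re^{-\Lambda/16}\le\omega'$. Apply Theorem~\ref{thm:scalar} with $T=1/8$, tolerance $\omega'$, and a continuous $f$ that equals $-\Lambda(s-s_j)$ on each $I_j'$.

Consider the DLRA from $\T_1(Y)$ for as long as its amplitude stays in $I_j'$. Applying~\eqref{eq:theta} with the starting times $0,\frac1{16},\frac2{16},\dots$ shows that $\theta(t)\le\omega'$ for $t\ge1/16$. By~\eqref{eq:defect} and variation of constants,
\[
 \big|s(t)-s_j-e^{-\Lambda(t-t_0)}(s(t_0)-s_j)\big|\le4\theta(t_0)^2+\omega',\qquad0\le t-t_0\le1/8.
\]
For $t\le1/8$, take $t_0=0$. By~\eqref{eq:trunc}, the distance from $s(t)$ to $I_j$ is at most $2\eta+36\eta^2+\omega'<3\eta$. For $t\ge1/8$, take $t_0=t-1/16$, which gives $|s(t)-s_j|\le3\omega'<3\eta$. Hence the amplitude never reaches the boundary of $I_j'$. The solution stays in a compact subset of $\M_1$ and exists for all times. Finally,~\eqref{eq:line} gives $\norm{\G(Y)-s_jW}\le5\omega'\le\omega$.
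\end{proof}

\begin{theorem}[Loss of an accurate initial approximation]\label{thm:stagnation}
Let $0<\delta\le1/4$. For every sufficiently large $m$, there are symmetric $C$ and $X_0$ such that the solution of~\eqref{eq:heat} satisfies $\norm{X(t)-W}\le\delta$ for all $t\ge0$, and the following holds for every $N$ and every $h$ with $e^{\ell h}\le1/2$. Low-rank Parareal with $q=1$, $r=m$ and perturbation level $\delta/256$ is well defined, and
\[
 \norm{E_n^0}\le\delta\quad(0\le n\le N),\qquad\qquad\norm{E_n^k}\ge\frac1\delta\quad(3\le n\le N,\ 1\le k<n).
\]
Moreover, $\sigma_2\le\delta\sigma_1$ holds for all iterates and for $X(t)$, $t\ge0$.
\end{theorem}

\begin{proof}
Put $M=4/\delta$, $\eta=\delta/32$ and $\omega=\eta/16$. The perturbation level is $\tau=\eta/8$. In the variable $y=s-1$, define
\[
 \Gamma(y)=\begin{cases}
 -M,&y\in[-2M,-M/2],\\
 -\delta/2,&y=-\delta/2,\\
 0,&y\in[-\delta/4,0],\\
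 M,&y\in[\delta/4,2M].
 \end{cases}
\]
After translation by $1$, these four intervals and their target points satisfy the hypotheses of Corollary~\ref{cor:rounding}. Take the source given there, and let $X_0=\Xs-\frac\delta2W$. Then $X(t)=\Xs-\frac\delta2e^{\ell t}W$ lies within $\delta$ of $W$. Let $\lambda=e^{\ell h}\le1/2$. Since $|\ell|\le\pi^2/2$, we have $h>1/8$.

We first solve the scalar recursion
\[
 y_0^k=y_n^0=-\delta/2,\qquad y_{n+1}^{k+1}=\lambda y_n^k+\Gamma(y_n^{k+1})-\Gamma(y_n^k).
\]
For $1\le n\le k$, it gives $y_n^k=-\lambda^n\delta/2$, so that $\Gamma(y_n^k)=0$. In the first iteration,
\[
 y_2^1=(1-\lambda)\delta/2\in[\delta/4,M],\qquad y_n^1=M+(1-\lambda)\delta/2\in[M,2M]\quad(n\ge3).
\]
Write $b_n^k=(-1)^{k+1}y_n^k$. Suppose that, for some $k\ge1$, we have $b_{k+1}^k\in[0,M]$ and, for all $n>k$, both $b_n^k\in[0,2M]$ and $\Gamma(y_n^k)=(-1)^{k+1}M$. We have just verified this for $k=1$. By induction on $n$,
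\[
 b_{k+2}^{k+1}=M-\lambda b_{k+1}^k\in[M/2,M],\qquad b_{n+1}^{k+1}=2M-\lambda b_n^k\in[M,2M]\quad(n\ge k+2).
\]
The supposition therefore holds for $k+1$. Consequently, every $y_n^k$ lies in the domain of $\Gamma$, and
\begin{equation}\label{eq:large}
 |y_n^k|\ge M/2\qquad(n\ge3,\ 1\le k<n).
\end{equation}

Next, we show that $D_n^k=Y_n^k-\Xs-y_n^kW$ satisfies $\norm{D_n^k}\le\eta/2$. We have $D_0^k=0$. Whenever the bound holds, $Y_n^k$ is within $\eta$ of $(1+y_n^k)W$, so $\G(Y_n^k)$ exists and is within $\omega$ of $(1+\Gamma(y_n^k))W$. By~\eqref{eq:exact},
\[
 \norm{D_{n+1}^0}\le2\omega+\tau=\eta/4,\qquad\norm{D_{n+1}^{k+1}}\le\lambda\norm{D_n^k}+2\omega+\tau\le\eta/2,
\]
which closes the induction.

Since $E_n^k=-(\lambda^n\delta/2+y_n^k)W-D_n^k$, we obtain $\norm{E_n^0}\le\delta$. In the range of~\eqref{eq:large}, we obtain $\norm{E_n^k}\ge2/\delta-\delta\ge1/\delta$. Finally, every iterate and every $X(t)$ is within $\eta$ of some $sW$ with $|s|\ge7/8$. Hence $\sigma_2/\sigma_1\le\eta/(7/8-\eta)\le\delta$.
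\end{proof}

For $e^{\ell h}<1/4$, this example satisfies all hypotheses of Theorem~\ref{thm:CGV}. Indeed, the $\eta$-neighborhoods of the two half-lines $\{sW:\pm s\ge7/8\}$ are convex, and~\eqref{eq:gap} is at most $1/(1-\delta)$ on each of them. They are at distance at least $1$ from each other, and $\T_1$ moves their points by at most $\eta$. On their union we can thus take $C_q=1/(1-\delta)$ and $C_{r,q}=1+C_q$, so that
\[
 \alpha+\beta\le4e^{\ell h}\longrightarrow0\qquad(h\to\infty).
\]
Since $\varepsilon_r=\Delta_r=0$, the bound~\eqref{eq:CGV} becomes false if $\varepsilon_q$ is deleted from $\kappa$. The failure is caused by the coarse correction alone. The iteration $Y_{n+1}^{k+1}=\phi^h(Y_n^k)$ considered in~\cite{GOR1}, started from the same initial approximation, has error at most $2^{-k}\delta$.

\begin{remark}[Higher coarse ranks]
The constructions extend to any fixed $q\ge2$, provided that the perturbations vanish in rows and columns $2,\dots,q$. For large $m$, these rows and columns of $C$ are zero. Add $M'\sum_{i=2}^qe_ie_i^T$ to $\Xs$ and to $X_0$, with $M'$ larger than the norms of $X(t)$ and of all the iterates considered above. This block is retained by $\T_q$ and is stationary under both flows, while the complementary block runs the rank-one iteration. The errors are unchanged, and $\sigma_{q+1}\le\delta\sigma_q$. The normal component of $F$ along the coarse solves does not depend on $M'$, so it can be made arbitrarily small relative to $\norm{X(t)}$. In Theorem~\ref{thm:stagnation}, the iteration still increases the maximal error by a factor of at least $\delta^{-2}$.
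\end{remark}

\section{The optimal error floor}\label{sec:floor}

The modeling error of the previous examples is large compared with the last retained singular value. They show that a term in $\varepsilon_q$ is necessary, but they do not determine its coefficient. We now find this coefficient in the limit of large steps.

\subsection{Convergence analysis}

The factor $2$ in~\eqref{eq:CGV} comes from estimating the two coarse solves in~\eqref{eq:iter} separately. However, the difference of two low-rank matrices cannot be nearly normal at both of them.

\begin{lemma}[Distance between two DLRA solutions]\label{lem:two}
Under Assumption~\ref{ass}, any two solutions $Y,Z$ of the rank-$q$ DLRA on $[0,h]$ satisfy
\[
 \norm{Y(h)-Z(h)}\le e^{\ell h}\norm{Y(0)-Z(0)}+\sqrt2\,\varepsilon_q\frac{1-e^{\ell h}}{|\ell|}.
\]
\end{lemma}

\begin{proof}
Let $D=Y-Z$. Let $\Pi$ be the orthogonal projection onto the column space of $Z$, and $\Pi'$ the one onto the row space of $Y$. Then
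\[
 \norm{\Pj_Z^\perp D}=\norm{\Pj_Z^\perp Y}\le\norm{(I-\Pi)Y}=\norm{(I-\Pi)D\Pi'}\le\norm{D\Pi'}\le\norm{\Pj_YD}.
\]
Hence $\norm{\Pj_Y^\perp D}+\norm{\Pj_Z^\perp D}\le\sqrt2\norm D$. Since $\dot D=F(Y)-F(Z)-\Pj_Y^\perp F(Y)+\Pj_Z^\perp F(Z)$, we get
\[
 \tfrac12\tfrac d{dt}\norm D^2\le\ell\norm D^2+\sqrt2\,\varepsilon_q\norm D,
\]
and Gr\"onwall's lemma completes the proof.
\end{proof}

\begin{theorem}[Improved floor]\label{thm:upper}
Let $F$, not necessarily affine, satisfy Assumption~\ref{ass}, and suppose that the DLRA solutions in Definition~\ref{def:parareal} exist. If $\lambda=e^{\ell h}<1/6$, then for any choice of the best approximations,
\[
 \max_n\norm{E_n^k}\le\Big(\frac{4\lambda}{1-2\lambda}\Big)^k\max_n\norm{E_n^0}+\frac{\hat\kappa}{1-6\lambda},\qquad
 \hat\kappa=\frac{\sqrt2\,\varepsilon_q+\varepsilon_r}{|\ell|}+\lambda(2\Delta_q+\Delta_r).
\]
\end{theorem}

\begin{proof}
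The best approximation property gives $\norm{\T_j(Y)-X_n}\le2\norm{Y-X_n}+\Delta_j$ for every $Y$. By~\eqref{eq:dlra-error} and Lemma~\ref{lem:two},
\begin{align*}
 \norm{X_{n+1}-\psi_r^h\circ\T_r(Y_n^k)}&\le\lambda\big(2\norm{E_n^k}+\Delta_r\big)+\varepsilon_r/|\ell|,\\
 \norm{\G(Y_n^{k+1})-\G(Y_n^k)}&\le2\lambda\big(\norm{E_n^{k+1}}+\norm{E_n^k}+\Delta_q\big)+\sqrt2\,\varepsilon_q/|\ell|.
\end{align*}
Thus $\norm{E_{n+1}^{k+1}}\le4\lambda\norm{E_n^k}+2\lambda\norm{E_n^{k+1}}+\hat\kappa$. As in~\cite{CGV}, we take the maximum over $n$, use $E_0^k=0$, and sum the resulting geometric series in $k$.
\end{proof}

\subsection{A Lyapunov equation that attains the floor}

In the next example, the coarse solver turns the last retained direction through a right angle on every slice. The relative gap tends to zero as $h\to\infty$, but only algebraically, whereas $e^{\ell h}$ decays exponentially.

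\begin{theorem}[Optimality of $\sqrt2$]\label{thm:sharp}
Let $q\ge1$ and $m=r=q+1$. For every sufficiently large $h$, there is an affine problem satisfying Assumption~\ref{ass} with $\ell=-1$ and $\varepsilon_q=1+1/h$, whose solution is constant with $\sigma_q=1+h^{-2}$ and $\sigma_{q+1}=1$, and which has the following property. Low-rank Parareal with $\mathcal E_n=0$ is well defined, and
\[
 \max_n\norm{E_n^0}=1+O(1/h),\qquad\norm{E_{k+1}^k}=\sqrt2+O(1/h)\quad(1\le k<N),
\]
uniformly in $q$, $k$ and $N$.
\end{theorem}

\begin{proof}
Define
\[
 \Xs=\begin{pmatrix}1+h^{-2}&0\\0&1\end{pmatrix}\oplus(1+h^{-1})I_{q-1},\qquad
 \Omega=\frac\pi{2h}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus0,
\]
and let $X_0=\Xs$ and
\[
 F(X)=-X+\Omega X-X\Omega+C,\qquad C=\Xs-\Omega\Xs+\Xs\Omega.
\]
Then $F(\Xs)=0$, and $\ell=-1$ because $\Omega$ is skew-symmetric. The linear part of $F$ is tangent to $\M_q$, and each normal space is spanned by one unit matrix of rank one. The matrix $C$ is symmetric, with leading block $I+O(h^{-2})$. For large $h$, we can therefore take $\varepsilon_q=\norm C_2=1+1/h$.

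Both flows preserve the block structure and leave the trailing block fixed. From now on, we only write the leading $2\times2$ blocks. The DLRA from $suu^T$, with $u=(\cos\vartheta,\sin\vartheta)^T$ and $u_\perp=(-\sin\vartheta,\cos\vartheta)^T$, is
\[
 \dot s=-s+u^TCu,\qquad\dot\vartheta=\frac\pi{2h}+\frac{u_\perp^TCu}s.
\]
If $s(0)\in[1/2,3]$, then $s$ remains in this interval, and
\begin{equation}\label{eq:turn}
 s(h)=1+O(h^{-2}),\qquad\vartheta(h)=\vartheta(0)+\pi/2+O(1/h).
\end{equation}
Also, $\norm{\phi^h(Y)-\Xs}=e^{-h}\norm{Y-\Xs}$. By induction, each iterate is symmetric and has one of the forms
\[
 uu^T+O(h^{-2})\quad(k=0,\ n\ge1),\qquad I+uu^T-vv^T+O(h^{-2})\quad\text{(otherwise)},
\]
with unit vectors $u,v$ and absolute implied constants. Indeed, such a block is within distance $2$ of that of $\Xs$. Its dominant eigenvalue lies in $[1/2,3]$, and its other eigenvalue has modulus less than $1+1/h$. Hence $\T_q$ keeps the trailing block and a dominant eigenpair of the leading block, and~\eqref{eq:turn} applies. This proves that the algorithm is well defined and that $\max_n\norm{E_n^0}=1+O(1/h)$. It also gives
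\[
 \G(Y)=I-\Pi(Y)+O(1/h)
\]
for every iterate $Y$, where $\Pi(Y)$ projects onto the retained eigenvector.

Let $Z_k=Y_{k+1}^k$ and $W_2=e_2e_2^T$. We have $Z_0=\G(\Xs)=W_2+O(1/h)$. Since $Y_{k+1}^{k+1}=\Xs$,
\[
 Z_{k+1}=\phi^h(Z_k)+\G(\Xs)-\G(Z_k)=W_2+\Pi(Z_k)+O(1/h).
\]
Let $\vartheta_k\in[0,\pi/2]$ be the angle between $e_2$ and the range of $\Pi(Z_k)$. If $\vartheta_k\le\pi/3$, the eigenvalues $1\pm\cos\vartheta_k$ of $W_2+\Pi(Z_k)$ are at least $1$ apart, and its dominant eigenvector bisects this angle. Hence $\vartheta_{k+1}\le\vartheta_k/2+O(1/h)$. As $\vartheta_0=O(1/h)$, we get $\vartheta_k=O(1/h)$ uniformly in $k$. Thus $Z_k=2W_2+O(1/h)$ and $E_{k+1}^k=\diag(1,-1)+O(1/h)$ for all $k\ge1$.
\end{proof}

For this family, the constant~\eqref{eq:gap} at the solution equals $1+h^2$. Evaluating $C_q$ and $C_{r,q}$ to first order at the solution, as in~\cite{CGV}, gives $\alpha+\beta=O(h^2e^{-h})$. This is the sense in which $\alpha+\beta\to0$ here.

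\subsection{Summary of the bounds}

In Theorem~\ref{thm:sharp}, we have $\Delta_q=1$ and $\Delta_r=\varepsilon_r=0$. The upper bound of Theorem~\ref{thm:upper} is therefore attained as $h\to\infty$, for every $1\le k<N$. For an exact fine solver, the limiting error levels compare as follows.
\begin{center}
\begin{tabular}{ll}\toprule
 result & error level as $h\to\infty$\\\midrule
 upper bound for one coarse solve, \eqref{eq:dlra-error} & $\varepsilon_q/|\ell|$\\
 upper bound for the iteration from~\cite{CGV} & $2\,\varepsilon_q/|\ell|$\\
 upper bound for the iteration, Theorem~\ref{thm:upper} & $\sqrt2\,\varepsilon_q/|\ell|$\\
 attained at iterations $1,\dots,N-1$, Theorem~\ref{thm:sharp} & $\sqrt2\,\varepsilon_q/|\ell|$\\\bottomrule
\end{tabular}
\end{center}
In the worst case, $N-1$ iterations are thus less accurate than the coarse solver alone, by a factor of $\sqrt2$.

\section{Conclusion and future work}

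We showed that the coarse modeling error cannot be removed from the analysis of low-rank Parareal, and that its optimal coefficient for large steps is $\sqrt2/|\ell|$. Dissipativity, long slices and a large relative gap do not by themselves imply any gain from the iteration, even for the heat equation with an exact fine solver. A theorem on convergence to the fine accuracy needs an additional hypothesis that controls the stability of the coarse DLRA flow.

Our heat equation examples are worst cases and do not contradict the experiments in~\cite{CGV}. They require very fine grids, whose size we did not estimate, and their sources are indefinite and oscillatory. It remains open whether similar examples with a large gap exist for positive semidefinite sources, such as the one used in the Lyapunov experiment there. Since the example that attains $\sqrt2$ has a small gap, it would also be interesting to determine the best constant as a function of $\sigma_{q+1}/\sigma_q$.

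\end{document}
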